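\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{(a)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hs}{\hat s}
\newcommand{\toP}{\xrightarrow{\PP}}

\begin{document}

\title{Tunable power laws for node2vec random walks\\ on overlapping household models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On regular graphs and on clique household models, fixed node2vec parameters change the stationary probability of a node by at most a constant factor. We show that when households overlap, the parameters change exponents. In our model every node belongs to two cliques. The overlaps form a Chung--Lu graph on $n$ cliques with power-law exponent $\tau\in(2,3)$, and the smallest clique size is $n^{o(1)}$ but much larger than $\log n$. Fix any positive walk parameters. We prove that, on every degree scale, all but a vanishing fraction of the nodes $v\in V$ have stationary probability proportional, up to constants, to $d_v\min(d_v,|V|/d_v)^{\theta}$. The exponent $\theta$ solves an explicit equation and sweeps out the interval $(\tau-3,\tau-2)$ as the in-out parameter $q$ varies. We also determine the exponent of the worst-case hitting and cover times, which is strictly increasing in $q$. Finally, we find a breadth-first/depth-first phase transition at $q_c=e^{-\pi\cot(\pi\tau)}$. In the large-graph limit, the number of households explored from a uniform starting node grows polynomially in the walk length for $q<q_c$ and logarithmically for $q>q_c$.
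\end{abstract}

\noindent\textbf{Keywords:} node2vec, random walks, stationary distribution, overlapping communities, power laws

\section{Introduction}
Many algorithms see a network only through the trajectories of a random walk, so what they learn depends on where the walk goes. The node2vec algorithm~\cite{GL} lets the user influence this. Its walk remembers the previous node, and gives different weights to stepping back, to closing a triangle, and to moving further away. The ratio $q$ of the last two weights is meant to interpolate between depth-first and breadth-first exploration.

The effect of $q$ is hard to analyze because the walk is in general not reversible, even in the directed sense suited to second-order walks~\cite{ABSS}. Schroeder and Stegehuis~\cite{SS} obtained the first formula for the stationary distribution with general parameters, on household models with symmetric communities. Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} then solved the case of regular graphs. On regular graphs and on clique households, every fixed choice of positive parameters gives a stationary distribution within a constant factor of that of the simple random walk. This leaves a basic question open. Can a fixed value of $q$ change the large-scale behavior of the walk on a natural network model?

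In this paper we show that it can. We take clique households with power-law sizes and let them overlap, so that each node belongs to two of them, like a person with a home and a workplace. The walk then moves between households of comparable size, and $q$ adds a drift to the logarithm of that size. The drift accumulates over all scales and changes the exponent that relates stationary probability to degree. We compute this exponent. We then compute the exponent of the hitting and cover times and locate a sharp transition between depth-first and breadth-first exploration. For this model, these results answer questions about hitting times and short walks raised in~\cite{SS}.

\subsection{Notation}
For a graph $G=(V,E)$, $d_v$ is the degree of $v$ and $\bar E$ is the set of directed edges. We write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. The positive constants $c,C$ depend only on $\alpha,\beta,\gamma,\tau$ and may change from line to line. Terms $o(1)$ refer to $n\to\infty$ and are uniform in all indices. An event holds with high probability (whp) if its probability tends to one. In trigonometric expressions, $\pi$ is the circle constant.

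\subsection{Organization of the paper}
Section~\ref{sec:walk} recalls the walk. Section~\ref{sec:main} defines the model and states the main theorem. Section~\ref{sec:appl} gives examples and the results on cover times and short walks. The proofs are in Sections~\ref{sec:proof} and~\ref{sec:proof2}.

\section{node2vec random walks}\label{sec:walk}
We use the parametrization of~\cite{MM,SS}.

\begin{definition}[node2vec random walk]
Fix $\alpha,\beta,\gamma>0$. After a step from $u$ to $v$, the walk moves to a neighbor $w$ of $v$ with probability proportional to $\alpha$ if $w=u$, to $\beta$ if $w$ is adjacent to $u$, and to $\gamma$ otherwise.
\end{definition}

The in-out parameter of~\cite{GL} is
\[
q=\beta/\gamma .
\]
The walk is a Markov chain on $\bar E$. If $G$ is finite and connected, this chain is irreducible and has a unique stationary law $\bar\pi$. The stationary distribution on nodes is $\pi(v)=\sum_u\bar\pi(u,v)$. For $q=1$, Meng and Masuda~\cite{MM} proved that $\pi(v)=d_v/(2|E|)$.

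Every transition probability out of $v$ is $\asymp1/d_v$. Thus a single step differs from that of the simple random walk by at most a constant factor.

\section{Main results on overlapping household graphs}\label{sec:main}
The clique household model of~\cite{SS} replaces each vertex of a universe graph by a clique and keeps the edges of the universe graph as links between the cliques. We contract these links, so that neighboring households share a member.

\begin{definition}[Overlapping household model]\label{def:model}
Fix $\tau\in(2,3)$ and put $a=\tau-2$. Let $k=k(n)$ satisfy $k/\log n\to\infty$ and $k=n^{o(1)}$. For $1\le i,j\le n$, set
\[
x_i=(n/i)^{1/(1+a)},\qquad N=\frac{(1+a)n}{ak},\qquad p_{ij}=\min(1,x_ix_j/N).
\]
The universe graph $G'$ on $\{1,\dots,n\}$ contains each edge $\{i,j\}$ independently with probability $p_{ij}$, in which case we write $i\sim j$. The nodes of $G=(V,E)$ are the edges of $G'$. The household $H_i$ consists of the nodes that contain $i$. Two nodes are adjacent if they share a household.
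\end{definition}

So $G'$ is a Chung--Lu graph~\cite{CL} and $G$ is its line graph. Household $i$ has size $k_i=|H_i|\approx kx_i$, the sizes follow a power law with exponent $\tau$, and $|V|\asymp nk$ whp. The lower bound on $k$ places $G'$ above its connectivity threshold.

We group households and nodes by scale. For $0\le s\le S=\lfloor\log x_1\rfloor$, let
\[
\cH_s=\{i:e^s\le x_i<e^{s+1}\},\qquad V_s=\{\{i,j\}\in V:\ i\in\cH_s,\ x_j<x_i\}.
\]
The sets $V_s$ partition $V$, and whp all nodes in $V_s$ have degree $\asymp ke^s$.

Next we define the exponent. Let $\zeta$ be a real random variable with density proportional to $e^{(1-a)w}/(q+e^w)$. By Euler's beta integral,
\[
\Lambda(\lambda):=\log\E e^{\lambda\zeta}=\lambda\log q+\log\frac{\sin(\pi a)}{\sin(\pi(a-\lambda))},\qquad a-1<\lambda<a .
\]
This function is strictly convex, vanishes at $0$, and diverges at both endpoints. Moreover,
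\[
\E\zeta=\Lambda'(0)=\log(q/q_c),\qquad q_c:=e^{-\pi\cot(\pi\tau)}.
\]
For $q\ne q_c$, let $\kappa$ be the second zero of $\Lambda$, that is, the nonzero solution in $(a-1,a)$ of
\begin{equation}\label{eq:kappa}
q^{\kappa}\sin(\pi\tau)=\sin(\pi(\tau-\kappa)).
\end{equation}
For $q=q_c$, let $\kappa=0$. Finally, put
\begin{equation}\label{eq:theta}
\theta=2a-1-\kappa .
\end{equation}
The function $\Lambda(\lambda)/\lambda-\log q$ does not depend on $q$ and increases strictly from $-\infty$ to $\infty$. Hence $q\mapsto\theta$ is a continuous increasing bijection from $(0,\infty)$ onto $(a-1,a)=(\tau-3,\tau-2)$. At $q=1$ we have $\kappa=2a-1$ and $\theta=0$.

\begin{theorem}\label{thm:main}
Fix $\alpha,\beta,\gamma>0$, let $G$ be as in Definition~\ref{def:model}, and put
\[
\Phi(d)=d\,\min\bigl(d,|V|/d\bigr)^{\theta}.
\]
Whp the following holds simultaneously for all $0\le s\le S$. All but $o(|V_s|)$ nodes $v\in V_s$ satisfy
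\begin{equation}\label{eq:main}
\pi(v)\asymp\frac{\Phi(d_v)}{\sum_{u\in V}\Phi(d_u)} .
\end{equation}
Moreover, $\pi(V_s)\asymp\sum_{v\in V_s}\Phi(d_v)\big/\sum_{u\in V}\Phi(d_u)$.
\end{theorem}

Up to degree $\sqrt{|V|}$, the stationary probability therefore grows like $d_v^{1+\theta}$. Beyond that degree it grows like $d_v^{1-\theta}$. It is linear in the degree only for $q=1$, and $\alpha$ has no effect on the exponents.

Here is a heuristic for~\eqref{eq:theta}. Each change of household adds roughly a copy of $\zeta$ to the logarithm of the household size. The changes that take place at sizes of order $kx$ then have frequency proportional to $x^{-\kappa}$. A stay at this size lasts about $x^a$ steps, and a fraction of about $x^{-a}$ of the nodes has degree of order $kx$. This gives $x^{2a-\kappa}=x^{1+\theta}$ per node.

\paragraph{Relation to previous work.}
The closest result is~\cite[Theorems 3.3 and 4.1]{SS}. Applied to disjoint clique households over the same universe graph, it gives $\pi(v)\asymp d_v/|E|$ for all fixed parameters. Its proof shows that the walk between households is bistochastic on directed edges. The formula for regular graphs in~\cite{ABSS} rests on a weighted Eulerian property. We follow~\cite{SS} in observing the walk at the level of households, but we have no exact formula at that level and must estimate an unknown non-reversible stationary law. The community detection guarantees of~\cite{BBD} concern $q=1$.

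Overlapping groups are classical in epidemic models~\cite{BN}, and line graphs were used to describe overlapping communities in~\cite{EL}. Koval~\cite{Ko} studies how large cliques trap the lazy simple random walk on heavy-tailed intersection graphs. Degree-biased walks also have tunable exponents~\cite{FF}, but these walks are reversible and a power of the degree is built into their rule. The condition $\E e^{\kappa\zeta}=1$ is the familiar Cram\'er condition behind power laws for multiplicative processes~\cite{Go}. To our knowledge, it has not been connected to the dependence of the node2vec stationary distribution on the degree.

\section{Examples and Applications}\label{sec:appl}
Throughout this section, $\alpha,\beta,\gamma>0$ are fixed and $G$ is as in Definition~\ref{def:model}.

\subsection{Which households are favored}
One might expect a larger $\beta$ always to favor the largest households. For $\tau>5/2$ this fails. Put
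\[
q_*=(-2\cos(\pi\tau))^{1/(3\tau-8)}\qquad(\tau>5/2),
\]
extended by continuity to $\tau=8/3$, and put $q_*=\infty$ for $\tau\le5/2$. For example, $q_*=4$ when $\tau=11/4$.

\begin{corollary}
For every $\varepsilon>0$ there is $R$ such that whp the following nodes carry stationary mass at least $1-\varepsilon$:
\begin{enumerate}
\item if $q<q_*$, the nodes with $d_v\ge R^{-1}\max_ud_u$;
\item if $q>q_*$, the nodes with $R^{-1}\le d_v/\sqrt{|V|}\le R$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $|V_s|\asymp nke^{-as}$ by Lemma~\ref{lem:graph} below. By Theorem~\ref{thm:main}, $\pi(V_s)$ is proportional, up to constants, to $e^{(1-a)s}\min(e^s,Ne^{-s})^\theta$. This grows geometrically until $e^s=\sqrt N$, which corresponds to degrees $\asymp\sqrt{|V|}$. After that point it grows geometrically if $\theta<1-a$ and decays geometrically if $\theta>1-a$. The value $\theta=1-a$ is attained only when $a>1/2$. It corresponds to $\kappa=3a-2$, and then~\eqref{eq:kappa} gives $q=q_*$.
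\end{proof}

\subsection{Hitting and cover times}
Let $t_{\rm hit}$ be the expected time to reach a node, maximized over the node and the starting edge. Let $t_{\rm cov}$ be the expected time to visit all nodes, maximized over the starting edge.

\begin{theorem}\label{thm:cover}
Whp, $t_{\rm hit}$ and $t_{\rm cov}$ both equal $|V|^{\chi+o(1)}$, where
\[
\chi=1+\max\Bigl\{\frac{1-a+a\theta}{1+a},\ \frac{1-a+\theta}{2}\Bigr\}.
\]
\end{theorem}

The exponent $\chi$ is strictly increasing in $q$. Every fixed $q<1$ thus covers $G$ faster than the simple random walk by a power of $|V|$, and every fixed $q>1$ is slower by a power of $|V|$.

\subsection{Short walks}
The node2vec algorithm runs short walks from all nodes. Accordingly, start at a uniform node and take the first step to a uniform neighbor. Each step is made inside exactly one household. Let $\cN^{(n)}_T$ be the number of distinct households used by the first $T$ steps.

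\begin{theorem}\label{thm:short}
For each fixed $T$, $\cN_T^{(n)}$ converges in distribution as $n\to\infty$ to a random variable $\cN_T$. As $T\to\infty$,
\[
\frac{\log\cN_T}{\log T}\toP\frac\kappa a\quad\text{if }q\le q_c,
\qquad\qquad
\frac{\cN_T}{\log T}\toP\frac1{a\log(q/q_c)}\quad\text{if }q>q_c .
\]
Here $0<\kappa/a<1$ for $q<q_c$.
\end{theorem}

\subsection{The case $\tau=5/2$}
For $\tau=5/2$, equation~\eqref{eq:kappa} reads $q^\kappa=\cos(\pi\kappa)$, and $\theta=-\kappa$. The simple random walk is exactly critical, since $q_c=1$. Moderate values of $q$ already give the following.
\[
\begin{array}{c|ccc}
 & q=1/4 & q=1 & q=4\\ \hline
\text{growth of $\pi(v)$ for } d_v\le\sqrt{|V|} & d_v^{3/4} & d_v & d_v^{5/4}\\
\text{cover time exponent }\chi & 5/4 & 4/3 & 17/12\\
\text{households explored, }\cN_T & T^{1/2+o(1)} & T^{o(1)} & (1+o(1))\log_2T
\end{array}
\]

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
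After collecting estimates on $G'$, we remove the memory of the walk and obtain approximate balance equations for one number $\rho_i$ per household. We then show that $\rho$ is close to an average of itself over nearby scales. Rare links between households of very different sizes obstruct a uniform estimate, so we use an $L^p$ norm with $p$ adapted to $\theta$. These local estimates do not determine the exponent. For that, we test the exact balance equations against a truncated harmonic function, which compares each scale directly with the smallest one.

\subsection{The universe graph}
Put $\delta=(\log n)/k\to0$, $U=\frac12\log N$, $\hs=\min(s,2U-s)$, and
\[
h(x,y)=\frac{xy}{qx+y},\quad \sigma(y)=\min(1,N/y),\quad r(x)=\min(x,N/x)^\theta,\quad r_s=r(e^s)=e^{\theta\hs}.
\]
Note that $h(x,y)\asymp x\wedge y$, and that both $S-U$ and $2U-S$ are $\gtrsim\log n$. We have
\begin{equation}\label{eq:r}
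r(x)\sigma(xy)\le y^\theta(x/y)^{\theta^+}\qquad(0<y\le x).
\end{equation}
For $\theta\ge0$ this follows from $r(x)\le x^\theta$. For $-1<\theta<0$ it follows from $\min(x,N/x)\ge y\sigma(xy)$.

For $y\ge1$ there are $\lfloor ny^{-1-a}\rfloor$ indices with $x_i\ge y$. Hence, for $j\in\cH_s$ and $i\in\cH_t$,
\[
|\cH_s|\asymp ne^{-(1+a)s},\qquad |\cH_t|\,p_{ij}\asymp D_{st}:=ke^{s-at}\sigma(e^{s+t}),\qquad |\cH_s|D_{st}\asymp|\cH_t|D_{ts}.
\]
Direct substitution gives
\[
P_{st}:=\frac{e^{s\wedge t}D_{st}}{ke^{s+(1-a)\hs}}=
\begin{cases}e^{-(1-a)(\hs-t)},&t\le\hs,\\ e^{-a(t-\hs)}\sigma(e^{\hs+t}),&t\ge\hs.\end{cases}
\]
In particular $\sum_tP_{st}\asymp1$, so that
\begin{equation}\label{eq:C}
\bar C_j:=\sum_ip_{ij}h(x_j,x_i)\asymp ke^{s+(1-a)\hs}\qquad(j\in\cH_s).
\end{equation}
By~\eqref{eq:r},
\begin{equation}\label{eq:P}
P_{st}\frac{r_t}{r_s}\le
\begin{cases}e^{-(1-a+\theta)(\hs-t)},&t\le\hs,\\ e^{-(a-\theta^+)(t-\hs)},&t\ge\hs.\end{cases}
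\end{equation}

Let $A$ be the adjacency matrix of $G'$, with the convention $A_{ii}=p_{ii}$. For a vector $f$, write $\|f\|_{p,s}=(|\cH_s|^{-1}\sum_{j\in\cH_s}|f_j|^p)^{1/p}$.

\begin{lemma}\label{lem:graph}
Fix $O(\log n)$ deterministic matrices $w$ with entries in $[-1,1]$. Whp the following hold for all $s,t$ and all $j\in\cH_s$.
\begin{enumerate}
\item $k_j=kx_j(1+O((\delta/x_j)^c))$, and $j$ has $\gtrsim k_j$ neighbors in $\cH_0$. The graph $G'$ is connected and has diameter $O(\log n)$.
\item $\sum_iA_{ij}h(x_j,x_i)=(1+o(1))\bar C_j$ and $\sum_{i\in\cH_t}A_{ij}\lesssim D_{st}+\log n$.
\item For each of the matrices $w$, let $(\mathcal Ef)_j=\sum_{i\in\cH_t}(A_{ij}-p_{ij})w_{ij}f_i$. For all $1<p<\infty$ and all $f$,
\[
\|\mathcal Ef\|_{p,s}\lesssim D_{st}\,\bigl(\delta e^{-(1-a)(s\wedge t)}\bigr)^{c_p}\,e^{a\nu|s-t|}\,\|f\|_{p,t},
\]
where $c_p=\min(1/p,1-1/p)$, and $\nu=1-1/p$ if $t\ge s$, while $\nu=1/p$ if $t<s$.
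\end{enumerate}
\end{lemma}

\begin{proof}
Since $N/x_j\ge n^c$, the mean of $k_j$ is $kx_j(1+O(n^{-c}))$. The terms $h(x_j,x_i)$ are at most $x_j$, and $\bar C_j\gtrsim kx_j$. The degree estimates in (a), and all of (b), now follow from Bernstein's inequality and a union bound. The graph induced on $\cH_0$ contains an Erd\H os--R\'enyi graph of mean degree $\asymp k$, which whp is connected with diameter $O(\log n)$~\cite{Bo}. This completes (a).

In (c), $\mathcal E=0$ if $s+t\ge2U$. Otherwise $\max(D_{st},D_{ts})\ge k$, and
\[
\omega:=\frac{\log n}{\min(D_{st},D_{ts})}=\delta e^{-(1-a)(s\wedge t)}e^{a|s-t|}.
\]
Consider the norm of $\mathcal E/D_{st}$ from $\|\cdot\|_{p,t}$ to $\|\cdot\|_{p,s}$. By (b), it is $\lesssim1+(\log n)/D_{st}$ for $p=\infty$ and $\lesssim1+(\log n)/D_{ts}$ for $p=1$. One of these bounds is $O(1)$ and the other is $O(1+\omega)$, the latter occurring at $p=\infty$ when $t\ge s$. The Riesz--Thorin theorem gives the bound $O((1+\omega)^\nu)$, which proves the claim when $\omega\ge1$.

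By the matrix Bernstein inequality~\cite[Theorem 1.6]{Tr}, a sum of independent centered matrices of size at most $n$, each of norm $O(1)$, with variance parameter $v$ has norm $O(\sqrt{v\log n}+\log n)$ with probability $1-n^{-2}$. Here $v\lesssim\max(D_{st},D_{ts})$. After normalization, the norm for $p=2$ is therefore $O(\sqrt\omega)$. When $\omega\le1$, interpolation with $p=1$ or $p=\infty$ gives $O(\omega^{c_p})$. This suffices because $c_p\le\nu$.
\end{proof}

We apply the lemma with $w\equiv1$ and with the matrices specified in the proof of Lemma~\ref{lem:flux}. The rest of this section is deterministic on the resulting event.

\subsection{From directed edges to households}
Write the directed edge from node $\{l,i\}$ to node $\{i,j\}$ as $(l,i,j)$. From this state the walk has two kinds of moves.
\begin{itemize}
\item It \emph{stays} in $H_i$ and moves to $(j,i,m)$, where $m\sim i$ and $m\ne j$. The weight is $\beta$, or $\alpha$ if $m=l$.
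\item It \emph{switches} to $H_j$ and moves to $(i,j,m)$, where $m\sim j$ and $m\ne i$. The weight is $\gamma$, or $\beta$ if $m=l$.
\end{itemize}
The probability of switching is thus
\begin{equation}\label{eq:switch}
\frac{k_j}{qk_i+k_j}\Bigl(1+O\Bigl(\frac1{k_i\wedge k_j}\Bigr)\Bigr).
\end{equation}
Let $M_i=\sum_{l,j}\bar\pi(l,i,j)$ and $\rho_i=M_i/k_i^2$. For $i\sim j$, let $F(i,j)$ be the stationary probability of a step in $H_i$ followed by a step in $H_j$. Stationarity gives the exact balance equations
\begin{equation}\label{eq:balance}
\sum_{j\sim i}F(j,i)=\sum_{j\sim i}F(i,j)\le M_i .
\end{equation}

\begin{lemma}\label{lem:reduce}
For all $i\sim j$,
\begin{equation}\label{eq:rough}
\pi(\{i,j\})\asymp\rho_ik_i+\rho_jk_j,\qquad F(i,j)\asymp\rho_i(k_i\wedge k_j),\qquad \sum_{m\sim i}F(m,i)\lesssim M_ix_i^{-a},
\end{equation}
and
\begin{equation}\label{eq:fine}
|F(i,j)-k\rho_ih(x_i,x_j)|\lesssim k\delta^c(x_i\wedge x_j)^{1-c}(\rho_i+\rho_j).
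\end{equation}
\end{lemma}

\begin{proof}
Let $I(i,m)=\sum_j\bar\pi(j,i,m)$ and $J(i,m)=\sum_j\bar\pi(m,i,j)$. These are the flows into and out of the node $\{i,m\}$ within $H_i$. All transition probabilities out of a node are comparable, so $\bar\pi(m,i,j)\asymp J(i,m)/k_i$. Consequently
\[
I(i,m)\asymp\frac1{k_i}\sum_{j\ne m}J(i,j)=\frac{M_i-J(i,m)}{k_i}.
\]
For the $\gtrsim k_i$ neighbors $j\in\cH_0$ of $i$, the walk in state $(m,i,j)$ stays with probability $\gtrsim1$. Hence $\sum_{j\ne m}J(i,j)\gtrsim J(i,m)$, and so $I(i,m)\asymp\rho_ik_i$. Since $\pi(\{i,j\})=I(i,j)+I(j,i)$, this and~\eqref{eq:switch} give the first two claims in~\eqref{eq:rough}. By~\eqref{eq:C} and Lemma~\ref{lem:graph}(b), $\sum_mF(i,m)\lesssim k\rho_i\bar C_i\lesssim\rho_ik^2x_i^{2-a}$. With~\eqref{eq:balance}, this is the third claim. We also obtain
\[
\bar\pi(m,i,j)\lesssim\frac{\pi(\{m,i\})}{k_m+k_i}\lesssim\rho_m+\rho_i .
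\]

To sharpen the estimate of $I(i,m)$, condition on the current state and on the next step being made in $H_i$. That step ends at $\{i,m\}$ with probability $1/k_i+O(1/k_i^2)$, except in three cases, in which the probability is $O(1/k_i)$. The cases are that the current node is $\{i,m\}$, that the current state is $(m,i,j)$ for some $j$, and that it is $(m,j,i)$ for some $j$. Jointly with a next step in $H_i$, each of the first two cases has stationary probability at most $J(i,m)\lesssim k_i(\rho_i+\rho_m)$. The third has probability
\[
\lesssim\sum_{j\sim i}(\rho_m+\rho_j)\frac{k_i}{k_i+k_j}
\lesssim k_i\rho_m+\sum_{j\sim i}\frac{F(j,i)}{k_j}
\lesssim k_i\rho_m+\frac{M_ix_i^{-a}}k .
\]
Therefore $|I(i,m)-\rho_ik_i|\lesssim(\rho_i+\rho_m)k_ix_i^{-a}/k$. Multiplying by~\eqref{eq:switch} and using Lemma~\ref{lem:graph}(a) proves~\eqref{eq:fine}.
\end{proof}

\subsection{Comparing nearby scales}
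Since $a-1<\theta<a$, we can fix $p\in(1,\infty)$ with
\begin{equation}\label{eq:p}
\frac{\theta^+}a<\frac1p<1-a+\theta .
\end{equation}
Define
\[
b_s=\frac{\|\rho\|_{p,s}}{r_s},\qquad B=\max_sb_s,\qquad f_s=\frac{\|\rho\|_{1,s}}{r_s}\le B .
\]
Our goal is to show that $\rho_j\asymp Br_s$ for most $j\in\cH_s$. Call a scale $s$ \emph{heavy} if $\sum_te^{-c|s-t|}f_t\gtrsim B$ for some constant $c>0$. A scale within bounded distance of a heavy scale is heavy. The constants in this notion will change only a bounded number of times.

\begin{lemma}\label{lem:local}
There is a constant $L\ge1$ with the following properties.
\begin{enumerate}
\item Some scale $s\le U+L$ is heavy.
\item If $s\le U+L$ is heavy, then $\rho_j\asymp Br_s$ for all but $o(|\cH_s|)$ of the $j\in\cH_s$. In particular, $f_s\gtrsim B$.
\item If $s>U+L$, then $f_{\lceil\hs\rceil}\,r_s\lesssim\rho_j\lesssim Br_s$ for all $j\in\cH_s$.
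\end{enumerate}
\end{lemma}

\begin{proof}
Insert~\eqref{eq:fine} into~\eqref{eq:balance}, add the diagonal term to both sides, and use Lemma~\ref{lem:graph}(b). This gives
\begin{equation}\label{eq:fixed}
\rho_j=(1+o(1))(K\rho)_j,\qquad (K\rho)_j:=\bar C_j^{-1}\sum_iA_{ij}h(x_i,x_j)\rho_i .
\end{equation}

First let $s>U$ and $j\in\cH_s$. Then $\sum_{i\in\cH_t}A_{ij}\lesssim D_{st}$ for every $t$. Indeed, $D_{st}\ge k$ if $t<\hs$, and $p_{ij}=1$ if $t\ge\hs$. Since $|\cH_t|/D_{st}\asymp e^{(\hs-t)^+}$, H\"older's inequality together with~\eqref{eq:P} and~\eqref{eq:p} yields
\begin{equation}\label{eq:hub}
\frac{\rho_j}{r_s}\lesssim\sum_tP_{st}\frac{r_t}{r_s}e^{(\hs-t)^+/p}\,b_t\lesssim\sum_te^{-c|t-\hs|}b_t .
\end{equation}
This is the upper bound in (c). For the lower bound, keep only the class $t=\lceil\hs\rceil$ in~\eqref{eq:fixed}. All of its members are adjacent to $j$, and $P_{st}r_t/r_s\asymp1$.

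For $s>U+L$, \eqref{eq:hub} also gives $b_s\le C\max_{t\le U+L}b_t+Ce^{-cL}B$. Fix $L$ so that $Ce^{-cL}\le1/2$. Then
\begin{equation}\label{eq:max}
B\lesssim\max_{s\le U+L}b_s .
\end{equation}

Now let $s\le U+L$, so that $|s-\hs|\le2L$. Define $\bar K$ like $K$, with $p_{ij}$ in place of $A_{ij}$. Apply Lemma~\ref{lem:graph}(c) to the matrix $h(x_i,x_j)$, divided on each block by $Ce^{s\wedge t}$; we include this matrix among the $w$. We get
\[
\frac{\|(K-\bar K)\rho\|_{p,s}}{r_s}\lesssim\delta^{c}B\sum_tP_{st}\frac{r_t}{r_s}e^{a\nu|s-t|}.
\]
By~\eqref{eq:P}, the summands decay exponentially at rate $a/p-\theta^+$ for $t\ge s$, and at rate $1-a+\theta-a/p$ for $t<s$. Both rates are positive by~\eqref{eq:p}. With~\eqref{eq:fixed}, we conclude that
\begin{equation}\label{eq:close}
\|\rho-\bar K\rho\|_{p,s}=o(Br_s),\qquad\text{where}\quad\frac{(\bar K\rho)_j}{r_s}\asymp\sum_tP_{st}\frac{r_t}{r_s}f_t\quad(j\in\cH_s).
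\end{equation}
The coefficients in the last sum lie between $ce^{-C|s-t|}$ and $Ce^{-c|s-t|}$. Hence $b_s\lesssim\sum_te^{-c|s-t|}f_t+o(B)$, and~\eqref{eq:max} gives (a).

If $s$ is heavy, then, because all $f_t\le B$, some $t$ within bounded distance of $s$ has $f_t\gtrsim B$. So $\bar K\rho\asymp Br_s$ on $\cH_s$. Now (b) follows from~\eqref{eq:close} and Markov's inequality.
\end{proof}

\subsection{Comparing distant scales}
Up to this point, any exponent in $(a-1,a)$ could have played the role of $\theta$. The next lemma uses its actual value.

\begin{lemma}\label{lem:flux}
For every integer $1\le z\le U$,
\[
f_{z-1}\lesssim\sum_te^{-ct}f_t+o(B),\qquad f_0\lesssim\sum_te^{-c|t-z|}f_t+o(B).
\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=\int_1^xy^{\kappa-1}dy$. By the definition of $\kappa$, $\E\varphi(xe^\zeta)=\varphi(x)$, also when $\kappa=0$. Substituting $y=xe^w$, this says
\begin{equation}\label{eq:harmonic}
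\int_0^\infty h(x,y)(\varphi(y)-\varphi(x))\,y^{-1-a}dy=0 .
\end{equation}
Put $Z=e^z$ and $\Delta(x,y)=\varphi(y\wedge Z)-\varphi(x\wedge Z)$. By~\eqref{eq:balance}, summing over ordered pairs,
\begin{equation}\label{eq:exact}
\frac1{nk^2}\sum_{i\sim j}F(i,j)\Delta(x_i,x_j)=0 .
\end{equation}

\emph{Step 1: the size of a block.}
Let $x\in[e^t,e^{t+1})$ and $y\in[e^s,e^{s+1})$, where $0\le t\le S$ and $s$ is any integer, and put $g=|s-t|$. Only blocks with $s\wedge t<z$ contribute. On such a block,
\[
h(x,y)|\Delta(x,y)|\le h(x,y)|\varphi(y)-\varphi(x)|\lesssim W_{ts}:=(1+g)e^{(1+\kappa)(s\wedge t)+\kappa^+g}.
\]
Since $\theta+\kappa+1=2a$, inequality~\eqref{eq:r} gives
\begin{equation}\label{eq:G}
r_tW_{ts}e^{-a(s+t)}\sigma(e^{s+t})\le\Gamma_{ts}:=
\begin{cases}(1+g)e^{-(a-\kappa^+)g},&t<s,\\ (1+g)e^{-(a-\kappa^+-\theta^+)g},&t\ge s.\end{cases}
\end{equation}
For $t\le U$, this holds even without the factor $\sigma$. Both rates are positive, because $\kappa$, $\theta$ and $\kappa+\theta=2a-1$ are all smaller than $a$.

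\emph{Step 2: removing the randomness.}
Apply Lemma~\ref{lem:graph}(c) with the matrices $w_{ij}=h(x_i,x_j)\Delta(x_i,x_j)/(CW_{ts})$, one for each $z$. For $t<s$ use the exponent $p$. It satisfies $a/p<a-\kappa^+$ by~\eqref{eq:p}, since $a-\kappa=1-a+\theta$. For $t\ge s$ use an exponent $p_0\in(1,p]$ with $a(1-1/p_0)<a-\kappa^+-\theta^+$, and note that $\|\rho\|_{p_0,t}\le Br_t$. As $|\cH_s|D_{st}\asymp nke^{-a(s+t)}\sigma(e^{s+t})$, in both cases
\[
\frac1{nk}\Bigl|\sum_{i\in\cH_t,\,j\in\cH_s}(A_{ij}-p_{ij})\rho_ih(x_i,x_j)\Delta(x_i,x_j)\Bigr|\lesssim B\delta^ce^{-c(s\wedge t)-cg}.
\]
These errors sum to $o(B)$. The same argument with $w\equiv1$ gives
\[
\frac{W_{ts}}{nk}\sum_{i\in\cH_t,\,j\in\cH_s}A_{ij}\rho_i\lesssim Be^{-cg}.
\]
The error bound in~\eqref{eq:fine} and $|\Delta|$ are both symmetric in $i,j$. So replacing $F(i,j)$ by $k\rho_ih(x_i,x_j)$ changes~\eqref{eq:exact} by $\lesssim B\delta^c\sum_{s,t\ge0}e^{-c(s\wedge t)-cg}=o(B)$. Hence
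\begin{equation}\label{eq:mean}
\frac1{nk}\sum_{i,j}\rho_ip_{ij}h(x_i,x_j)\Delta(x_i,x_j)=o(B).
\end{equation}

\emph{Step 3: passing to an integral.}
Replace the sum over $j$ by integration against $n(1+a)y^{-2-a}dy$ on $[1,\infty)$. The tails of the two measures differ by at most one. On each block, the summand is a product of three monotone functions of $y=x_j$. Integration by parts therefore bounds the error of the block by $CB\Gamma_{ts}\min(1,e^{(1+a)s}/n)$. Since $s\le U+g$, either $g\ge(S-U)/2$ or $s\le S-(S-U)/2$. The total error is thus $O(n^{-c}B)$. Using $p_{ij}=x_ix_j\sigma(x_ix_j)/N$, equation~\eqref{eq:mean} becomes
\begin{equation}\label{eq:L}
\frac1n\sum_i\rho_ix_i\cL(x_i)=o(B),\qquad \cL(x):=\int_1^\infty\sigma(xy)h(x,y)\Delta(x,y)\,y^{-1-a}dy .
\end{equation}

\emph{Step 4: signs.}
We write $\cL=\cL^+-\cL^-$ with both parts nonnegative. For $x,y\le Z$ we have $\sigma(xy)=1$. So for $x<Z$, by~\eqref{eq:harmonic}, we may take
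\begin{align*}
\cL^+(x)&=\int_0^1h(x,y)(\varphi(x)-\varphi(y))\,y^{-1-a}dy,\\
\cL^-(x)&=\int_Z^\infty h(x,y)\bigl[\varphi(y)-\varphi(x)-\sigma(xy)(\varphi(Z)-\varphi(x))\bigr]y^{-1-a}dy .
\end{align*}
The bracket lies between $\varphi(y)-\varphi(Z)$ and $\varphi(y)-\varphi(x)$. For $x\ge Z$, take $\cL^+(x)=0$ and
\[
\cL^-(x)=\int_1^Z\sigma(xy)h(x,y)(\varphi(Z)-\varphi(y))\,y^{-1-a}dy .
\]
Let $\Sigma^\pm=n^{-1}\sum_i\rho_ix_i\cL^\pm(x_i)$. By~\eqref{eq:G}, each block contributes $\lesssim f_t\Gamma_{ts}$. The blocks in $\Sigma^+$ have $s<0$. Those in $\Sigma^-$ have $t<z\le s$ or $s<z\le t$. For lower bounds, keep only the block $(t,s)=(0,-2)$ in $\Sigma^+$ and the block $(z-1,z+1)$ in $\Sigma^-$. The latter contributes $\gtrsim f_{z-1}e^{(\theta+\kappa+1-2a)z}=f_{z-1}$. Thus
\[
f_0\lesssim\Sigma^+\lesssim\sum_te^{-ct}f_t,\qquad f_{z-1}\lesssim\Sigma^-\lesssim\sum_te^{-c|t-z|}f_t .
\]
By~\eqref{eq:L}, $\Sigma^+-\Sigma^-=o(B)$, and the lemma follows.
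\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:local}(a) and a bounded shift, some $s_0\le U-1$ is heavy, so $f_{s_0}\gtrsim B$. The first inequality of Lemma~\ref{lem:flux}, with $z=s_0+1$, shows that $0$ is heavy, so $f_0\gtrsim B$. The second inequality then shows that all $s\le U+L$ are heavy, with uniform constants. By Lemma~\ref{lem:local}(b,c), for every $0\le s\le S$,
\begin{equation}\label{eq:rho}
f_s\asymp B,\qquad\text{and}\qquad\rho_j\asymp Br_s\ \text{ for all but $o(|\cH_s|)$ of the }j\in\cH_s .
\end{equation}
Call a household \emph{typical} if it satisfies the second estimate. From $\sum_iM_i=1$ we get
\begin{equation}\label{eq:norm}
B^{-1}\asymp nk^2\sum_se^{(1-a)s}r_s .
\end{equation}
By Lemma~\ref{lem:graph}(a), $|V_s|\asymp nke^{-as}$ and $|V|\asymp k^2N$. Hence $\Phi(d_v)\asymp k^{1+\theta}e^sr_s$ on $V_s$, and by~\eqref{eq:norm} the right side of~\eqref{eq:main} is $\asymp Bke^sr_s$.

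Let $v=\{i,j\}\in V_s$ with $x_j<x_i$. By~\eqref{eq:rough},
\[
\pi(v)\asymp\rho_ik_i+\rho_jk_j\asymp\rho_ik_i+F(j,i).
\]
Summing and using~\eqref{eq:balance} gives $\pi(V_s)\asymp\sum_{i\in\cH_s}M_i\asymp|V_s|Bke^sr_s$. This is the last claim of the theorem.

For all but $o(|V_s|)$ nodes of $V_s$, the household $i$ is typical. For these nodes, \eqref{eq:main} holds as soon as $\rho_jk_j\lesssim\rho_ik_i$. We bound the number of failures in two ways. First, by the third estimate in~\eqref{eq:rough}, each $i$ has $O(k_ie^{-as})$ neighbors $j$ with $x_j<x_i$ and $\rho_jk_j>\rho_ik_i$. So the fraction of failures is $O(e^{-as})$. Second, there is no failure if $j$ is also typical, because $xr(x)$ is increasing. Only $o(nk)$ nodes lie in an atypical household, so the fraction of failures is also $o(1)e^{as}$. The minimum of the two bounds is $o(1)$, uniformly in $s$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:cover} and~\ref{thm:short}}\label{sec:proof2}

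\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The largest term in~\eqref{eq:norm} is near $s=U$ or $s=S$. Hence $1/(Bk)=n^{\chi+o(1)}$, and also $|V|=n^{1+o(1)}$. Some $v\in V_0$ has $\pi(v)\asymp Bk$. A stationary walk visits it by time $T$ with probability at most $(T+1)\pi(v)$. Therefore $t_{\rm cov}\ge t_{\rm hit}\gtrsim1/(Bk)$.

For the upper bound, we first show that \emph{every} household satisfies
\begin{equation}\label{eq:all}
\rho_ik_i\ge n^{-o(1)}Bk .
\end{equation}
By~\eqref{eq:balance} and~\eqref{eq:rough},
\begin{equation}\label{eq:super}
\rho_ik_i^2\gtrsim k\sum_{j\in\cH_0,\,j\sim i}\rho_j .
\end{equation}
Let $R_m=\{i\in\cH_0:\rho_i<c_0^{m+1}B\}$, where $c_0$ is a small constant. By~\eqref{eq:rho}, $|R_0|=o(n)$. By~\eqref{eq:super}, at least half of the neighbors in $\cH_0$ of any $i\in R_{m+1}$ lie in $R_m$. Lemma~\ref{lem:graph}(c) with $s=t=0$, $p=2$ and $w\equiv1$ gives
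\[
k|R_{m+1}|\lesssim\frac kn|R_m||R_{m+1}|+k\sqrt{\delta|R_m||R_{m+1}|}.
\]
Thus $|R_{m+1}|\lesssim\delta|R_m|$, and $R_m$ is empty for some $m=o(\log n)$. So $\rho_j\ge n^{-o(1)}B$ on all of $\cH_0$, and~\eqref{eq:super} gives~\eqref{eq:all}.

Next we use Nummelin's splitting~\cite{Nu}. Choose a constant $\varepsilon>0$ such that all transition probabilities out of each node $v$ are at least $2\varepsilon/d_v$. Mark each time independently with probability $\varepsilon$. After a marked time, move to a uniform neighbor. After an unmarked time, use the residual transition probabilities, so that the law of the walk is unchanged. All marked states at $v$ can be merged into one state $v^*$. This gives an irreducible chain $Q$ whose stationary law $\mu$ satisfies $\mu(u^*)Q(u^*,v^*)=\varepsilon^2\pi(u)/d_u$ for adjacent $u,v$.

Let $v,v'\in H_i$ be distinct, and let $\psi$ be the probability of reaching $v^*$ before $v'^*$. The reciprocal of the commute time between these two states is $\mu(v^*)$ times the probability that the chain started at $v^*$ reaches $v'^*$ before returning~\cite[Chapter 2]{AF}. As in~\cite{GaL}, and without any reversibility, this equals
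\[
\langle\psi,\psi-Q\psi\rangle_\mu=\tfrac12\sum_{y,y'}\mu(y)Q(y,y')(\psi(y)-\psi(y'))^2 .
\]
There are $\gtrsim k_i$ other nodes $u\in H_i$ whose second household is in $\cH_0$. Each has $\pi(u)/d_u\gtrsim\rho_i$ by~\eqref{eq:rough}, and $(\psi(u^*)-1)^2+\psi(u^*)^2\ge1/2$. So the commute time is $\lesssim1/(\rho_ik_i)$.

Any two nodes are joined by a chain of $O(\log n)$ households, and the first mark arrives in expected time $O(1)$. By~\eqref{eq:all}, $t_{\rm hit}\le n^{o(1)}/(Bk)$. Finally, $t_{\rm cov}\lesssim t_{\rm hit}\log|V|$, by Markov's inequality applied to successive time intervals and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $\mathcal P$ be the law with density $ay^{-1-a}$ on $[1,\infty)$. For fixed $y>1$, Bernstein's inequality shows that whp every $i$ has $(1-y^{-a}+o(1))kx_i$ neighbors $j$ with $x_j\le y$. So the weight of a uniform neighbor of $i$ converges in law to $\mathcal P$, uniformly in $i$. It follows that the two weights of a uniform node converge to independent samples of $\mathcal P$.

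In state $(l,i,j)$, the walk switches with probability $x_j/(qx_i+x_j)+o(1)$. Whether it stays or switches, the new last index is within total variation distance $O(1/k)$ of a uniform neighbor of the new middle index. In particular, whp no index is drawn twice within $T$ steps. The weights of the households used by the walk therefore converge to the following Markov chain. From $x$, propose $y\sim\mathcal P$ and accept it with probability $y/(qx+y)$. The initial value is one of two samples of $\mathcal P$, chosen with probability proportional to its size. The limit $\cN_T$ is the number of values this chain takes in its first $T$ steps.

Let $Y_1,Y_2,\ldots\ge0$ be the logarithms of the successive values. Given $Y_m$, the variable $Y_{m+1}$ is distributed as $Y_m+\zeta$ conditioned to be nonnegative. Take independent copies $\zeta_m$ of $\zeta$. Set $Y_{m+1}=Y_m+\zeta_m$ if this is nonnegative, and resample otherwise. Then $Y_{m+1}-Y_m\ge\zeta_m$ always. Given the sequence $Y$, the holding times are independent and geometric with means $\asymp e^{aY_m}$. If $T_M$ is the sum of the first $M$ holding times and $Y_M^*=\max_{m\le M}Y_m$, then
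\begin{equation}\label{eq:TM}
aY_M^*-O_\PP(1)\le\log T_M\le aY_M^*+\log M+O_\PP(1).
\end{equation}
Since $\cN_T\le M$ exactly when $T_M\ge T$, it suffices to find the growth of $T_M$.

If $q>q_c$, then $\E\zeta>0$, so almost surely there are finitely many resamplings. Thus $Y_M^*/M\to\E\zeta$, and~\eqref{eq:TM} gives $M^{-1}\log T_M\toP a\log(q/q_c)$.

If $q=q_c$, then $\E\zeta=0$, and Donsker's theorem gives $\PP(Y_M^*\ge M^{1/3})\to1$. Hence $\log T_M/\log M\toP\infty$.

If $q<q_c$, then $0<\kappa<a$. For $0<\lambda<\kappa$ we have $\Lambda(\lambda)<0$, so
\[
\E[e^{\lambda Y_{m+1}}\mid Y_m=u]\le\frac{e^{\lambda u+\Lambda(\lambda)}}{\PP(\zeta\ge-u)}\le(1-c_\lambda)e^{\lambda u}+C_\lambda .
\]
As $\E e^{\lambda Y_1}<\infty$, it follows that $\sup_m\E e^{\lambda Y_m}<\infty$. Subadditivity and concavity of $y\mapsto y^{\lambda/a}$ give $\E T_M^{\lambda/a}=O(M)$. Letting $\lambda\uparrow\kappa$ shows that $T_M\le M^{a/\kappa+o_\PP(1)}$.

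Conversely, put $v=\Lambda'(\kappa)>0$. By Cram\'er's theorem, $\PP(\zeta_1+\dots+\zeta_\ell\ge v\ell)=e^{-\kappa v\ell+o(\ell)}$. Fix $\eta\in(0,1)$ and take $\ell=\lceil(1-\eta)(\log M)/(\kappa v)\rceil$. With probability tending to one, one of $\lfloor(M-1)/\ell\rfloor$ disjoint blocks of increments has sum at least $v\ell$. Then $Y_M^*\ge(1-\eta)(\log M)/\kappa$. With~\eqref{eq:TM}, this proves $\log T_M/\log M\toP a/\kappa$.
\end{proof}

\section{Conclusion and discussion}
On overlapping households with power-law sizes, the bounded local bias of node2vec changes the behavior of the walk by polynomial factors. A single equation, \eqref{eq:kappa}, governs the stationary distribution, the hitting and cover times, and the number of households explored by short walks. The depth-first and breadth-first regimes are distinct phases in this model, and the boundary between them is in general not at $q=1$.

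Our proof has three restrictions. It needs the smallest household to be much larger than $\log n$, it treats exactly two households per node, and it determines $\pi(v)$ only up to constants and outside a vanishing fraction of each scale. We expect the same $\theta$ when nodes have any fixed number $m\ge2$ of memberships, because a node rarely has more than one other large household, but we have not proved this. It would also be interesting to know how the exponent $\theta$ affects the embeddings that node2vec learns from the walk.

\end{document}
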